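\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\title{Global convergence of kernel ResNets beyond the lazy regime:\\ From almost every initialization with $N+d'$ channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual networks whose blocks are linear in their parameters have a limit of infinite depth and width, the RKHS-NODE of Barboni, Peyr\'e and Vialard. Its training loss has no spurious critical point. Yet gradient descent was only known to converge from a small initial loss, because the Polyak--\L{}ojasiewicz (PL) constant decays exponentially with the norm of the parameters. We treat an arbitrary initial loss. For Gaussian and Mat\'ern kernels, $N$ distinct inputs, arbitrary labels in $\R^{d'}$ and at least $N+d'$ channels, we prove convergence to zero loss from almost every initialization, at every scaling of the input and output layers. The only change to gradient descent is an arbitrarily weak weight decay, which acts outside an arbitrarily large ball and vanishes with the loss. With an ordinary weight decay $\gamma$, the limiting loss is $\mathcal O(\sqrt\gamma)$. The proof rests on a second-order PL inequality. Stationary points are geodesics of a landmark space, and each of them leaves a channel unused. By deforming the geodesic into this channel, we show that it is either a strict saddle or has a PL constant that decays only like the inverse of the norm. Convergence to zero loss persists at finite width and depth, with the same number of channels.
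\end{abstract}

\section{Introduction}

Gradient descent (GD) routinely trains deep residual networks (ResNets) to zero loss, starting from a large loss and moving the hidden representations a long way. Most convergence proofs cover the opposite situation, the lazy regime~\cite{COB}, where the network stays close to its linearization. Barboni, Peyr\'e and Vialard~\cite{BPV} introduced a model in which this gap can be stated cleanly. They proved convergence from a small initial loss and left the case of a large one open. That case is the subject of this paper.

\paragraph{RKHS parameterization.}
Let $k$ be a positive definite kernel on $\R^q$, and let $V$ be the reproducing kernel Hilbert space (RKHS) of vector fields with kernel $k\Id_q$. We call $q$ the number of \emph{channels}. The parameter space is $\cH=L^2([0,1],V)$.

\begin{definition}[RKHS-NODE~\cite{BPV}]
Fix $A\in\R^{q\times d}$ and $B\in\R^{d'\times q}$. A control $v\in\cH$ maps an input $x\in\R^d$ to the output $Bz_1$, where $\dot z_t=v_t(z_t)$ and $z_0=Ax$.
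\end{definition}

\paragraph{Supervised learning.}
Given data $(x^i,y^i)_{1\le i\le N}$ with $N\ge2$, write $z^i$ for the trajectory of $x^i$. The empirical risk is
\begin{equation}
L(v)=|\cE(v)|^2,\qquad \cE(v)=(2N)^{-1/2}\,(Bz^i_1-y^i)_{1\le i\le N}.
\end{equation}
Its gradient is given by the adjoint equations
\begin{equation}\label{eq:grad}
\nabla L(v)_t=\sum_i k(\cdot,z^i_t)\,g^i_t,\qquad
\dot g^i_t=-Dv_t(z^i_t)^\top g^i_t,\qquad
g^i_1=\tfrac1N B^\top(Bz^i_1-y^i).
\end{equation}

\paragraph{The obstruction at infinity.}
By~\cite[Property 2]{BPV}, $L$ satisfies a PL inequality on each ball, with a constant that decays at least exponentially in the radius. The gradient flow can therefore fail only by escaping to infinity. This does happen: the flow may push two points together when it should move them around each other.

\begin{example}\label{ex:swap}
Take a radial kernel, $d=d'=1$, $A=e_1$, $B=e_1^\top$, and the two samples $(1,-1)$ and $(-1,1)$. Start from $v^0=0$. By symmetry, the trajectories and adjoints stay on the axis $\R e_1$ throughout training, with or without weight decay. The two points keep their order, so $L>1/2$ forever, whatever the value of $q$. If $q=1$, this holds from every initialization.
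\end{example}

A global theorem must thus exclude some initializations and assume something about $q$.

\paragraph{Two descent schemes.}
We study the iteration
\begin{equation}\label{eq:GD}
v^{n+1}=v^n-\eta\big(\nabla L(v^n)+\gamma(v^n)\,v^n\big)
\end{equation}
for two choices of the coefficient $\gamma(v)$. The first is ordinary weight decay. The second is designed to stay as close as possible to plain GD.

\begin{definition}[Confinement]
A \emph{confinement} with threshold $R_*>0$ is a $C^2$ function $\psi:\R_+\to\R_+$ that vanishes on $[0,R_*]$, is real analytic with $\psi'>0$ on $(R_*,\infty)$, and tends to infinity.
\end{definition}

Each scheme has a Lyapunov function $\Phi$:
\begin{align}
\gamma(v)&=\gamma>0, & \Phi(v)&=L(v)+\tfrac\gamma2\|v\|^2, \tag{WD}\label{WD}\\
\gamma(v)&=2\sqrt{L(v)}\;\psi'(\|v\|)/\|v\|, & \Phi(v)&=\sqrt{L(v)}+\psi(\|v\|). \tag{CD}\label{CD}
\end{align}
The \emph{confined descent}~\eqref{CD} is exactly plain GD on the ball of radius $R_*$, and it leaves every global minimizer of $L$ fixed.

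\section{Related works and contributions}

\paragraph{Local convergence.}
Convergence of wide ResNets near their initialization is proved in~\cite{ALS,Du}. At infinite depth, local PL arguments apply to linear parameterizations~\cite{BPV}, to two-layer blocks~\cite{Marion} and to mean-field blocks~\cite{BPV2}. The two global results of~\cite{BPV} are obtained by choosing $A$ and $B$ so large that the local condition holds.

\paragraph{Beyond local results.}
For mean-field ResNets, optimality is shown in~\cite{Ding,Lu} under the hypothesis that training converges. With a penalty, convergence to a critical point follows from \L{}ojasiewicz--Simon inequalities~\cite{Isobe,Scagliotti}, but this gives no bound on the loss of the limit. Generic local PL inequalities for entropic penalties are proved in~\cite{DD}. Gassiat and Suciu~\cite{GS} obtain global convergence for elliptic control systems, and for step-two nilpotent systems with rough initialization. An RKHS-NODE is not uniformly elliptic, since its kernel matrix degenerates when two points approach each other. Recent works also treat linear ResNets~\cite{ZP}, convergence of general architectures to near-stationary points~\cite{Wang}, Langevin dynamics for wide feedforward networks~\cite{Tsipory}, and large-scale limits of the training dynamics~\cite{CCM}.

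\paragraph{Landscapes and lifting.}
Testing second-order optimality along an unused dimension is the basis of Burer--Monteiro theory~\cite{BM,Journee} and of its counterparts for neural networks~\cite{HV}. There the test gives a certificate for an underlying convex problem, and no such problem is available here. Summing second variations over a family of deformations is a classical device of Riemannian geometry~\cite{LS}. We apply it to the landmark spaces of diffeomorphic registration~\cite{JM}, whose curvature is studied in~\cite{MMM}. Extra channels were proposed for their expressivity in~\cite{Dupont}. Penalties were used to remove descent paths to infinity in~\cite{Liang}, and the square root in~\eqref{CD} is borrowed from the square-root lasso~\cite{BCW}. The use of a thin slab of final layers, and of a PL constant whose square root is not integrable, is familiar from~\cite{GS}.

\paragraph{Contributions.}
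Our main tool is a second-order PL inequality (Property~\ref{prop:PL}). It holds at every stationary point that is not a strict saddle, however large its norm, as soon as $q\ge N+d'$. From it we deduce that~\eqref{CD} reaches zero loss from almost every initialization (Theorem~\ref{thm:main}), and that~\eqref{WD} reaches a loss $\mathcal O(\sqrt\gamma)$ (Theorem~\ref{thm:wd}). The number of channels does not depend on the data separation, the labels, the initialization, the accuracy or the scale of $A$ and $B$. Theorem~\ref{thm:finite} extends the first result to finite networks. We do not prove that the confinement can be dropped altogether, and we give no bound on the training time.

\paragraph{Notations.}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_2$ for operator norms. Matrices $Z,P,Y\in\R^{N\times q}$ have rows $z^i,p^i,Y^i$. The kernel matrix is $\K(Z)=(k(z^i,z^j))_{i,j}\in\R^{N\times N}$, and $\K_t=\K(Z_t)$.

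\section{Analysis of convergence for penalized models}\label{sec:general}

In this section $\cH$ is any separable Hilbert space and $L=|\cE|^2$, where $\cE$ takes values in a Euclidean space. We adapt known arguments for the convergence of iterates~\cite{AMA} and the avoidance of saddles~\cite{LSJR,PP}. Some care is needed because the dimension is infinite and $\sqrt L$ is not smooth. The proofs are in Appendix~\ref{app:general}.

\subsection{Negligible sets and strict saddles}

\begin{definition}
A set $S\subset\cH$ is \emph{thin} if there are a unit vector $e$ and $c<1$ such that $|\langle v-v',e\rangle|\le c\|v-v'\|$ for all $v,v'\in S$. A countable union of thin sets is \emph{negligible}. ``Almost every'' means outside a negligible set.
\end{definition}

\begin{lemma}\label{lem:thin}
A negligible set is meagre, and it is null for every nondegenerate Gaussian measure on $\cH$. Its preimage under a $C^1$ map with invertible differentials, defined on an open subset of $\cH$, is negligible.
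\end{lemma}

In particular, an arbitrarily small Gaussian perturbation of any initialization avoids a given negligible set almost surely.

A \emph{strict saddle} is a critical point $v$ of $\Phi$ such that $\langle\nabla^2\Phi(v)u,u\rangle<0$ for some $u$. For~\eqref{CD}, derivatives of $\Phi$ are only considered at points where $L>0$.

\subsection{Convergence result}

We say that the penalty is \emph{active} at every $v$ for~\eqref{WD}, and when $\|v\|>R_*$ for~\eqref{CD}.

\begin{definition}[Tameness]
Let $\cB=\{\|v\|<\bar R\}$. We call $\Phi$ \emph{tame} on $\cB$ if the following hold.
\begin{itemize}
\item[(T1)] $\cE$ is $C^2$, and bounded on $\cB$ together with its first two derivatives.
\item[(T2)] There are $c>0$ and a compact set $\mathcal K\subset\cH$ such that $\|\nabla L\|\ge c\sqrt L$ and $\nabla L\in\sqrt L\,\mathcal K$ on $\cB$.
\item[(T3)] Near each $v_*\in\cB$ at which the penalty is active, $|\Phi-\Phi(v_*)|^\theta\le C\|\nabla\Phi\|$ for some $C$ and $\theta\in(0,1)$.
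\end{itemize}
\end{definition}

\begin{theorem}\label{thm:general}
Consider~\eqref{WD} or~\eqref{CD}. Let $R_0>0$, and let $\bar R>1$ be such that the penalty at radius $\bar R-1$ exceeds $\sup_{\|v\|\le R_0}\Phi(v)$. Assume that $\Phi$ is tame on $\cB$. Then, for every sufficiently small $\eta>0$:
\begin{itemize}
\item[(i)] if $\|v^0\|\le R_0$, the sequence $\Phi(v^n)$ is nonincreasing and $v^n$ converges to a fixed point $v^\infty\in\cB$ of~\eqref{eq:GD};
\item[(ii)] for almost every such $v^0$, the limit is not a strict saddle.
\end{itemize}
\end{theorem}

\section{Second-order properties of RKHS-NODE}\label{sec:main}

We now return to the RKHS-NODE. Complete proofs are in Appendix~\ref{app:main}.

\begin{assumption}[Radial kernel]\label{ass:kernel}
We have $k(z,z')=\int e^{-s|z-z'|^2/2}\,d\mu(s)$ for a probability measure $\mu$ on $(0,\infty)$ with a finite second moment.
\end{assumption}

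This covers the kernels of~\cite[Section 5]{BPV}. The Gaussian kernel has $\mu=\delta_1$. For the Mat\'ern kernel of order $\nu>2$, $\mu$ is the law of $2\nu/\chi^2_{2\nu}$.

\begin{assumption}[Enough channels]\label{ass:dim}
The points $Ax^i$ are distinct, $B$ is onto, and $q\ge N+d'$.
\end{assumption}

Under these assumptions, $\sigma=\sigma_{\min}(B^\top)$ and $\lambda_0=\lambda_{\min}\big(\K((Ax^i)_i)\big)$ are positive. Set
\[
\kappa^2=\int s\,d\mu,\qquad \Gamma=\frac{N}{2\kappa^2}\int s^2\,d\mu .
\]
For the Gaussian kernel one may take $\Gamma=1$ instead. Finally, define
\begin{equation}\label{eq:m}
\Theta(R)=64\Big(\frac N{\lambda_0}\Big)^{3/2}+\frac{8\Gamma}{\kappa}R,
\qquad
m(R)=\frac{\sigma^2}{N\,\Theta(R)}=:\frac1{c_0+c_1R}.
\end{equation}

\begin{property}\label{prop:tame}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:dim}, $\Phi$ is tame on every ball, for both schemes.
\end{property}

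\subsection{A second-order PL property}

Let $Z$ be an $H^1$ path of configurations of $N$ distinct points, with $z^i_0=Ax^i$. The control of least norm that produces it is
\begin{equation}\label{eq:lift}
S(Z)_t=\sum_i k(\cdot,z^i_t)\,p^i_t,\qquad P_t=\K_t^{-1}\dot Z_t .
\end{equation}
Its squared norm is the \emph{action}
\[
\cA(Z)=\|S(Z)\|^2=\int_0^1\tr\big(\dot Z_t^\top\K_t^{-1}\dot Z_t\big)\,dt .
\]
Put $\K'_{ij}=\int s\,e^{-s|z^i-z^j|^2/2}d\mu(s)$. A \emph{geodesic} is a solution on $[0,1]$, with $z^i_0=Ax^i$, of Hamilton's equations for $H=\frac12\tr(P^\top\K(Z)P)$:
\begin{equation}\label{eq:ham}
\dot z^i=\sum_j\K_{ij}\,p^j,\qquad
\dot p^i=\sum_j\K'_{ij}\langle p^i,p^j\rangle\,(z^i-z^j).
\end{equation}
With $v=S(Z)$, these read $\dot z^i=v_t(z^i)$ and $\dot p^i=-Dv_t(z^i)^\top p^i$. Since $H$ is conserved, $\|v_t\|_V^2=\tr(P_t^\top\K_tP_t)$ is a constant $R^2$. We call $R=\|v\|$ the length of the geodesic.

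The momenta of nearby points can cancel, so $|P_1|$ can be exponentially larger than $R$. The next proposition shows that this does not happen for a locally shortest geodesic.

\begin{proposition}\label{prop:geo}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:dim} hold. Let $(Z,P)$ be a geodesic of length $R$ whose final momenta $p^i_1$ lie in the range of $B^\top$. If
\[
|P_1|^2>\Theta(R)\,R^2,
\]
then there is a continuous piecewise affine path $Y$, with $Y_0=0$ and $BY^i_1=0$ for all $i$, such that $d^2\cA(Z)[Y,Y]<0$.
\end{proposition}

\begin{proof}[Sketch of proof]
The vectors $z^i_1-z^1_1$ and the range of $B^\top$ span at most $N-1+d'$ dimensions. Choose a unit vector $e$ orthogonal to them. By~\eqref{eq:ham}, the whole geodesic lies in a hyperplane orthogonal to $e$. Displace one point by $\chi(t)e$, and sum the second variations over the $N$ choices of that point. Up to a factor $2$, the result is
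\begin{equation}\label{eq:trace}
\int_0^1\dot\chi^2\tr\K_t^{-1}\,dt+\int_0^1\chi^2\Big(\tr(P_t^\top\K'_tP_t)-\kappa^2|P_t|^2\Big)dt .
\end{equation}
The negative term contains no kernel matrix, so collisions do not weaken it. We let $\chi$ rise from $0$ to $1$ in the first layers, where the points are still separated. The skip connections then carry the displacement to the last layers, where $|P_t|$ is comparable to $|P_1|$.
\end{proof}

\begin{property}[Second-order PL inequality]\label{prop:PL}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:dim}, let $v$ be a critical point of $\Phi$, for either scheme. If $v$ is not a strict saddle, then
\begin{equation}\label{eq:PL}
\|\nabla L(v)\|^2\ \ge\ 2\,m(\|v\|)\,L(v)=\frac{2L(v)}{c_0+c_1\|v\|}.
\end{equation}
\end{property}

\begin{proof}
We may assume $L(v)>0$. Write $R=\|v\|$ and $\gamma=\gamma(v)$. Then $\nabla L(v)=-\gamma v$, and this vector is nonzero by (T2). In particular $\gamma>0$ and the penalty is active. By~\eqref{eq:grad}, the trajectories $z^i$ and the momenta $p^i=-g^i/\gamma$ form a geodesic of length $R$, with $v=S(Z)$. The final momenta lie in the range of $B^\top$, and
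\begin{equation}\label{eq:P1}
|P_1|^2\ge\frac{2\sigma^2L(v)}{N\gamma^2}.
\end{equation}

Suppose that $|P_1|^2>\Theta(R)R^2$, and take $Y$ from Proposition~\ref{prop:geo}. Along the $C^2$ curve $v^\eps=S(Z+\eps Y)$ the outputs are constant, and $\|v^\eps\|^2=\cA(Z+\eps Y)$. Write the penalty as $h(\|v\|^2)$, so that $h'(R^2)>0$. Criticality gives $d\cA(Z)[Y]=0$. Hence the tangent vector $u$ at $\eps=0$ satisfies
\[
\langle\nabla^2\Phi(v)u,u\rangle=h'(R^2)\,d^2\cA(Z)[Y,Y]<0,
\]
contrary to the hypothesis. So $|P_1|^2\le\Theta(R)R^2$. Together with~\eqref{eq:P1} and $\|\nabla L(v)\|=\gamma R$, this gives~\eqref{eq:PL}.
\end{proof}

\begin{remark}[Role of the channels]
The direction $e$ can be taken anywhere in a subspace of dimension at least $q-N-d'+1$. A critical point that violates~\eqref{eq:PL} therefore has at least that many unstable directions. This mechanism differs from the lifting of~\cite{BPV}, which acts through the factor $q^{1/4}$ in the singular values of $A$ and $B$.
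\end{remark}

\subsection{Global convergence of RKHS-NODE}

A confinement must be unbounded in order to stop the escape to infinity. Its slope must also stay below $\sqrt{m/2}$ for~\eqref{eq:PL} to rule out stable critical points of positive loss. These two requirements are compatible because $\int^\infty\sqrt{m}=\infty$, which fails for an exponentially decaying PL constant.

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:dim} hold, and let $\psi$ be any confinement with $2\psi'^2<m$ on $\R_+$. For every $R_0>0$ and every sufficiently small $\eta>0$, the following holds for almost every $v^0$ with $\|v^0\|\le R_0$: the iterates of~\eqref{CD} converge in $\cH$ to a control $v^\infty$ with $L(v^\infty)=0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:general} and Property~\ref{prop:tame}, for almost every $v^0$ the iterates converge to a fixed point $v^\infty$ that is not a strict saddle. If $L(v^\infty)>0$, this fixed point is critical for $\Phi$. At that point $\|\nabla L\|^2=4L\psi'^2<2mL$, which contradicts Property~\ref{prop:PL}.
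\end{proof}

\begin{remark}[Choice of $\psi$ and size of the solution]
For any $R_*>0$ and $0<\eps\le1/2$, one may take
\[
\psi'(R)=\eps\,\frac{(R-R_*)_+^2}{1+(R-R_*)_+^2}\,\sqrt{m(R)} .
\]
Then $\psi(R)\ge\frac\eps4R\sqrt{m(R)}$ for $R\ge2R_*+2$. If $\|v^0\|\le R_*$, we also have $\psi(\|v^n\|)\le\sqrt{L(v^0)}$. With $b=16L(v^0)/\eps^2$, it follows that
\[
\sup_n\|v^n\|\le\max\big\{2R_*+2,\ \sqrt{bc_0}+bc_1\big\}.
\]
The norm of the interpolant is thus polynomial in $N$, $1/\lambda_0$, $1/\sigma$ and $L(v^0)$. Moreover, the confinement is only needed for finitely many steps. For large $n$, the control $v^n$ satisfies the local condition of~\cite[Theorem 2]{BPV}, so plain GD with a small step converges linearly from there.
\end{remark}

\begin{remark}[Beyond the lazy regime]
The condition of~\cite[Theorem 2]{BPV} forces $L(v^0)<\sigma^2/N$, whereas Theorem~\ref{thm:main} allows any value. For instance, let $B=\alpha B_0$ with $B_0A=0$. To interpolate, the $i$-th point must travel at least $|y^i|/(\alpha\|B_0\|_2)$. For small $\alpha$, this is an arbitrarily large number of kernel widths.
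\end{remark}

\begin{theorem}[Ordinary weight decay]\label{thm:wd}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:dim} hold, and let $\gamma,R_0>0$. For every sufficiently small $\eta>0$ and almost every $v^0$ with $\|v^0\|\le R_0$, the iterates of~\eqref{WD} converge to a control $v^\infty$ such that
\[
L(v^\infty)\le c_0\,\gamma\,\Phi(v^0)+c_1\sqrt{2\gamma}\;\Phi(v^0)^{3/2}.
\]
\end{theorem}

\begin{proof}
For almost every $v^0$, the limit is a critical point and not a strict saddle. Its norm $R$ satisfies $\gamma R^2\le2\Phi(v^0)$. By~\eqref{eq:PL}, $L(v^\infty)\le\frac12\gamma^2R^2(c_0+c_1R)$, and the bound follows.
\end{proof}

For~\eqref{WD}, $\Phi$ is the inexact landmark matching energy of~\cite{JM}, with the landmarks observed through $B$. The same computation shows that every local minimizer $v$ of this energy satisfies the bound of Theorem~\ref{thm:wd}, with $\Phi(v)$ in place of $\Phi(v^0)$.

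\section{Global convergence with finite width and depth}\label{sec:finite}

Random Fourier features break rotation invariance, so no channel remains exactly unused. The instability in Proposition~\ref{prop:geo} is strict, however, and it survives approximation.

Let $\omega_1,\omega_2,\dots$ be independent copies of $\omega=\sqrt s\,\xi$, where $s\sim\mu$ and $\xi\sim\mathcal N(0,\Id_q)$ are independent. For a width $r$ and a depth $J$, consider the network
\begin{equation}\label{eq:finite}
z_{l+1}=z_l+\tfrac1JW_l\,\varphi(z_l),\qquad
\varphi(z)=r^{-1/2}\big(\cos\langle\omega_j,z\rangle,\ \sin\langle\omega_j,z\rangle\big)_{j\le r},
\end{equation}
with $z_0=Ax$ and output $Bz_J$. The parameter is $v=(W_l)_{0\le l<J}$, with $W_l\in\R^{q\times2r}$. Gradients are taken for the norm $\|v\|^2=\frac1J\sum_l|W_l|^2$.

\begin{theorem}\label{thm:finite}
Let the hypotheses of Theorem~\ref{thm:main} hold, and let $R_0>0$. Almost surely over the frequencies, there is $n_0$ with the following property. For all $r,J\ge n_0$ and every sufficiently small $\eta>0$, the scheme~\eqref{CD} for the network~\eqref{eq:finite} converges to a parameter of zero loss from Lebesgue-almost every $v^0$ with $\|v^0\|\le R_0$.
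\end{theorem}

The proof, in Appendix~\ref{app:finite}, is by compactness and gives no explicit value of $n_0$.

\section{Conclusion}

Training an RKHS-NODE can stall when data points are pushed together. With $N+d'$ channels, a stationary point produced by such a collision is unstable, because the points can be separated in an unused channel during the first layers. Any sufficiently weak confinement then yields convergence to zero loss from almost every initialization, outside the lazy regime.

Three questions remain open. Does plain GD, with no confinement, escape to infinity only from a negligible set? Must the number of channels grow with $N$? How long does training take to leave the saddles?

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{ALS} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
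\bibitem{BPV} R. Barboni, G. Peyr\'e, F.-X. Vialard. On global convergence of ResNets: From finite to infinite width using linear parameterization. \emph{NeurIPS}, 2022. arXiv:2112.05531.
\bibitem{BPV2} R. Barboni, G. Peyr\'e, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.
\bibitem{BCW} A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98, 2011.
\bibitem{BM} S. Burer, R. Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103, 2005.
\bibitem{CCM} L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes: Convergence of training dynamics in the large-scale limit. arXiv:2603.18168.
\bibitem{COB} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
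\bibitem{DD} S. Daudin, F. Delarue. Genericity of Polyak--Lojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.
\bibitem{Ding} Z. Ding, S. Chen, Q. Li, S. Wright. Overparameterization of deep ResNet: zero loss and mean-field analysis. \emph{JMLR} 23, 2022.
\bibitem{Du} S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.
\bibitem{Dupont} E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. \emph{NeurIPS}, 2019.
\bibitem{FM} P. Feehan, M. Maridakis. \L{}ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott functions on Banach spaces. \emph{J. Reine Angew. Math.} 765, 2020.
\bibitem{GS} P. Gassiat, F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817.
\bibitem{HV} B. Haeffele, R. Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
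\bibitem{Isobe} N. Isobe. A convergence result of a continuous model of deep learning via \L{}ojasiewicz--Simon inequality. Preprint, 2023.
\bibitem{JM} S. Joshi, M. Miller. Landmark matching via large deformation diffeomorphisms. \emph{IEEE Trans. Image Process.} 9, 2000.
\bibitem{Journee} M. Journ\'ee, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{LS} H. B. Lawson, J. Simons. On stable currents and their application to global problems in real and complex geometry. \emph{Ann. of Math.} 98, 1973.
\bibitem{LSJR} J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{Liang} S. Liang, R. Sun, R. Srikant. Revisiting landscape analysis in deep neural networks: eliminating decreasing paths to infinity. \emph{SIAM J. Optim.} 32, 2022.
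\bibitem{Lu} Y. Lu, C. Ma, Y. Lu, J. Lu, L. Ying. A mean field analysis of deep ResNet and beyond. \emph{ICML}, 2020.
\bibitem{Marion} P. Marion, Y.-H. Wu, M. Sander, G. Biau. Implicit regularization of deep residual networks towards neural ODEs. \emph{ICLR}, 2024.
\bibitem{MMM} M. Micheli, P. Michor, D. Mumford. Sectional curvature in terms of the cometric, with applications to the Riemannian manifolds of landmarks. \emph{SIAM J. Imaging Sci.} 5, 2012.
\bibitem{PP} I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{ITCS}, 2017.
\bibitem{Scagliotti} A. Scagliotti. A gradient flow equation for optimal control problems with end-point cost. \emph{J. Dyn. Control Syst.} 29, 2023.
\bibitem{Simon} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.} 118, 1983.
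\bibitem{Tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{Wang} Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.
\bibitem{ZP} S. Y. Zhang, G. Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:thin}}

Let $S$ be thin, with data $(e,c)$. Its closure is thin with the same data. If $e'$ is close enough to $e$, then $\bar S$ meets each line of direction $e'$ at most once. In particular $\bar S$ has empty interior.

Let $X$ be a Gaussian vector with injective covariance $\Sigma$. The range of $\Sigma$ is dense, so we may take $e'=\Sigma f$ for some $f$. Write
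\[
X=\frac{\langle X,f\rangle}{\langle\Sigma f,f\rangle}\,e'+X' .
\]
Then $X'$ is independent of $\langle X,f\rangle$, and the latter has a density. Conditioning on $X'$ gives $\mathbb P(X\in\bar S)=0$.

Now let $T$ be $C^1$ near $v$, with $M=DT(v)$ invertible, and put $e''=M^{-1}e/\|M^{-1}e\|$. We claim that $T^{-1}(S)$ is thin in some neighbourhood of $v$. Otherwise there are points $v_n\ne v_n'$ of $T^{-1}(S)$ that tend to $v$ and satisfy $(v_n-v_n')/\|v_n-v_n'\|\to e''$. Then $(Tv_n-Tv_n')/\|v_n-v_n'\|$ tends to $Me''$, a nonzero multiple of $e$. This contradicts the thinness of $S$. By separability, countably many such neighbourhoods cover the domain of $T$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

For~\eqref{WD}, put $a=1$ and $\Omega=\cB$. For~\eqref{CD}, put $a=2\sqrt L$ and $\Omega=\cB\cap\{L>0\}$. The iteration map is $T=\Id-\eta G$, where $G(v)=\nabla L(v)+\gamma(v)v$. On $\Omega$ we have $G=a\nabla\Phi$, and the points of $\cB\setminus\Omega$ are fixed. We may therefore restrict attention to sequences that never reach $\cB\setminus\Omega$.

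By (T1), $G$ is continuous and bounded on $\cB$, and it is $C^1$ with bounded derivative on $\Omega$. We take $\eta$ so small that $\eta\|G\|\le1$, $\eta\gamma(\cdot)\le1$ and $\eta\|DG\|_2\le1/2$ there.

\paragraph{Step 1: descent.}
For $x\ne0$ we have $|x+y|\le|x|+\langle x,y\rangle/|x|+|y|^2/(2|x|)$. With (T1), this gives a constant $C$ such that, in both schemes,
\[
\Phi(v+u)\le\Phi(v)+\langle\nabla\Phi(v),u\rangle+\frac{C}{a(v)}\|u\|^2
\qquad(v\in\Omega,\ v+u\in\cB).
\]
Suppose that $\|v^n\|<\bar R-1$, so that $v^{n+1}\in\cB$. For $\eta\le1/(2C)$ we get
\begin{equation}\label{eq:descent}
\Phi(v^n)-\Phi(v^{n+1})\ge\tfrac12\|\nabla\Phi(v^n)\|\,\|v^{n+1}-v^n\| .
\end{equation}
By induction and the choice of $\bar R$, we have $\|v^n\|<\bar R-1$ and~\eqref{eq:descent} for all $n$.

\paragraph{Step 2: compactness.}
We may assume that $\mathcal K$ is convex and symmetric. Write $L_n=L(v^n)$ and $\gamma_n=\gamma(v^n)$. By~\eqref{eq:GD} and (T2), $v^n\in[0,1]\,v^0+b_n\mathcal K$, where
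\[
b_0=0,\qquad b_{n+1}=(1-\eta\gamma_n)b_n+\eta\sqrt{L_n}.
\]
It suffices to bound $b_n$. At a step where $\gamma_n\ge c'\sqrt{L_n}$, we have $b_{n+1}\le\max\{b_n,1/c'\}$. For~\eqref{WD}, a suitable $c'>0$ covers all steps.

For~\eqref{CD}, choose $R_1>R_*$ with $\psi'\le c/4$ on $[0,R_1]$. A suitable $c'>0$ covers all steps with $\|v^n\|>R_1$. Since $\|\nabla\sqrt L\|\ge c/2$ by (T2),
\begin{equation}\label{eq:inner}
\|\nabla\Phi\|\ge c/4\quad\text{on }\Omega\cap\{\|v\|\le R_1\}.
\end{equation}
By~\eqref{eq:descent}, each remaining step decreases $\Phi$ by at least $(c/4)^2\eta\sqrt{L_n}$. The sum of $\eta\sqrt{L_n}$ over these steps is therefore finite. Hence $b_n$ is bounded, and $(v^n)$ has a cluster point $v_*\in\cB$.

\paragraph{Step 3: convergence.}
The inequality in (T3) holds on $\Omega\cap U$ for some ball $U$ centred at $v_*$. If the penalty is not active at $v_*$, this follows from~\eqref{eq:inner}. The numbers $\Delta_n=\Phi(v^n)-\Phi(v_*)$ decrease to $0$. If one of them vanishes, the sequence is stationary from then on by~\eqref{eq:descent}. Otherwise, whenever $v^n\in U$, concavity and~\eqref{eq:descent} give
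\[
\Delta_n^{1-\theta}-\Delta_{n+1}^{1-\theta}
\ge(1-\theta)\Delta_n^{-\theta}(\Delta_n-\Delta_{n+1})
\ge\frac{1-\theta}{2C}\|v^{n+1}-v^n\| .
\]
Start from an index where both $\|v^n-v_*\|$ and $\Delta_n$ are small, and sum this inequality. The sequence never leaves $U$ and has finite length. Its limit is a fixed point because $G$ is continuous. This proves (i).

\paragraph{Step 4: strict saddles.}
Let $v_*\in\Omega$ be a strict saddle. The operator $M=DT(v_*)=\Id-\eta a(v_*)\nabla^2\Phi(v_*)$ is self-adjoint. Its spectrum lies in $[1/2,3/2]$ and has a maximum $\beta_1>1$. By (T2), $\nabla L$ maps $\cB$ into a compact set, so its derivative is a compact operator. Hence $M-(1-\eta\gamma(v_*))\Id$ is compact, and $\beta_1$ is an isolated eigenvalue. Let $\Pi$ be its spectral projector, and let $\beta_2\in[1,\beta_1)$ bound the rest of the spectrum.

Choose an open ball $U\subset\Omega$ around $v_*$ on which $\|DT-M\|_2\le\eps$, where $0<4\eps<\beta_1-\beta_2$. Let $v,v'\in U$, and suppose that $u=v-v'$ satisfies $\|\Pi u\|\ge\|u-\Pi u\|$. Then $u^+=Tv-Tv'$ satisfies
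\[
\|\Pi u^+\|\ge(\beta_1-2\eps)\|\Pi u\|,\qquad
\|u^+-\Pi u^+\|\le(\beta_2+2\eps)\|\Pi u\| .
\]
So the condition on $u$ is preserved, and $\|\Pi u\|$ grows geometrically as long as both orbits stay in $U$. Let $S_U$ be the set of points whose whole forward orbit lies in $U$. Any two of its points must satisfy $\|\Pi u\|\le\|u\|/\sqrt2$, so $S_U$ is thin.

Countably many such balls $U$ cover the strict saddles. An orbit that converges to a strict saddle stays in $\Omega$ and eventually enters one of the sets $S_U$. Lemma~\ref{lem:thin}, applied repeatedly to $T|_\Omega$, proves (ii). \qed

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Preliminaries on the kernel}

With $\omega$ as in Section~\ref{sec:finite}, we have $k(z,z')=\mathbb E\cos\langle\omega,z-z'\rangle$. Moreover $\mathbb E\,\omega\omega^\top=\kappa^2\Id$ and $\mathbb E|\omega|^4<\infty$. The feature map $z\mapsto k(\cdot,z)$ is isometric to $z\mapsto(\cos\langle\omega,z\rangle,\sin\langle\omega,z\rangle)\in L^2$. By dominated convergence it is $C^2$ with bounded derivatives. It has unit norm and is $\kappa$-Lipschitz. Thus
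\begin{equation}\label{eq:emb}
|u(z)|\le\|u\|_V,\qquad\|Du(z)\|_2\le\kappa\|u\|_V\qquad(u\in V).
\end{equation}
On configurations of distinct points, $\K(Z)$ is positive definite, as a mixture of Gaussian kernel matrices. It is also analytic in $Z$, because a Laplace transform is analytic on $(0,\infty)$. In particular, the map $S$ of~\eqref{eq:lift} is $C^2$ from $H^1$ to $\cH$.

We will need the comparison
\begin{equation}\label{eq:compare}
\K'\preceq\Gamma\,\K+\tfrac{\kappa^2}{2}\Id .
\end{equation}
To prove it, fix $c\in\R^N$ and let $f(s)=\sum_{i,j}c_ic_je^{-s|z^i-z^j|^2/2}$, which lies in $[0,N|c|^2]$. Since $s\le\Gamma+s^2/(4\Gamma)$,
\[
c^\top\K'c=\int sf\,d\mu\le\Gamma\,c^\top\K c+\frac{N|c|^2}{4\Gamma}\int s^2d\mu
=\Gamma\,c^\top\K c+\frac{\kappa^2}2|c|^2 .
\]
For the Gaussian kernel $\K'=\K$, so~\eqref{eq:compare} also holds with $\Gamma=1$.

\subsection{Proof of Proposition~\ref{prop:geo}}

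Put $\Lambda=N/\lambda_0\ge1$. Since $\|v_t\|_V=R$ for all $t$, \eqref{eq:emb} and Gr\"onwall's lemma give
\begin{equation}\label{eq:Pt}
|P_t|\ge e^{-\kappa R(1-t)}|P_1| .
\end{equation}
If $\kappa R<1$, then $R^2=\tr(P_0^\top\K_0P_0)\ge\lambda_0e^{-2}|P_1|^2$. This contradicts the hypothesis, because $e^2/\lambda_0\le\Theta(R)$. So $\kappa R\ge1$.

\paragraph{Step 1: an unused channel.}
Since $q>N-1+d'$, there is a unit vector $e$ orthogonal to all the vectors $z^i_1-z^1_1$ and to the range of $B^\top$. In particular $Be=0$. Set $\zeta^i_t=\langle e,z^i_t-z^1_1\rangle$ and $\pi^i_t=\langle e,p^i_t\rangle$. By~\eqref{eq:ham},
\[
\dot\zeta^i=\sum_j\K_{ij}\,\pi^j,\qquad
\dot\pi^i=\sum_j\K'_{ij}\langle p^i,p^j\rangle(\zeta^i-\zeta^j).
\]
Along the given geodesic, this is a homogeneous linear system with continuous coefficients. Its solution vanishes at $t=1$, hence at all times. So $e$ is orthogonal to $z^i_t-z^j_t$ and to $\dot z^i_t$ for all $i$, $j$ and $t$.

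\paragraph{Step 2: second variation.}
Let $w\in H^1([0,1],\R^N)$ with $w_0=0$, and set $Y^i_t=w^i_t\,e$. Then $Y_0=0$ and $BY^i_1=0$. By Step 1, the squared distances in $Z+\eps Y$ are $|z^i-z^j|^2+\eps^2(w^i-w^j)^2$. The perturbed kernel matrix is therefore
\[
\K^\eps_{ij}=\K_{ij}-\frac{\eps^2}2\,\K'_{ij}(w^i-w^j)^2+\mathcal O(\eps^4),
\]
uniformly in $t$. Since $\dot Ze=0$, the action has no cross term:
\[
\cA(Z+\eps Y)=\int_0^1\Big(\tr\big(\dot Z^\top(\K^\eps)^{-1}\dot Z\big)+\eps^2\,\dot w^\top(\K^\eps)^{-1}\dot w\Big)dt .
\]
Expanding the inverse and using $\dot Z=\K P$, we obtain $\cA(Z+\eps Y)=R^2+\eps^2Q(w)+\mathcal O(\eps^4)$, where
\[
Q(w)=\int_0^1\Big(\dot w^\top\K^{-1}\dot w+\frac12\sum_{i,j}\K'_{ij}\langle p^i,p^j\rangle(w^i-w^j)^2\Big)dt .
\]

\paragraph{Step 3: summing over the points.}
Let $\tau=(2\kappa R\sqrt\Lambda)^{-1}\le1/2$ and $\chi(t)=\min\{t/\tau,1\}$. For $1\le l\le N$, let $w_{(l)}$ have $l$-th coordinate $\chi$ and all other coordinates zero. The sum $\sum_l(w_{(l)}^i-w_{(l)}^j)^2$ equals $2\chi^2$ if $i\ne j$, and $0$ if $i=j$. Since $\K'_{ii}=\kappa^2$, the sum $\sum_lQ(w_{(l)})$ equals~\eqref{eq:trace}. By~\eqref{eq:compare} and $\tr(P_t^\top\K_tP_t)=R^2$,
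\begin{equation}\label{eq:sumQ}
\sum_lQ(w_{(l)})\le\frac1{\tau^2}\int_0^\tau\tr\K_t^{-1}dt+\Gamma R^2-\frac{\kappa^2}2\int_{1/2}^1|P_t|^2dt .
\end{equation}

\paragraph{Step 4: the first and last layers.}
By~\eqref{eq:emb}, $|z^i_t-z^i_0|\le tR$. For $t\le\tau$ and $c\in\R^N$, it follows that
\[
\sqrt{c^\top\K_tc}=\Big\|\sum_ic_i\,k(\cdot,z^i_t)\Big\|
\ge\big(\sqrt{\lambda_0}-\kappa\tau R\sqrt N\big)|c|=\tfrac12\sqrt{\lambda_0}\,|c| .
\]
Thus $\tr\K_t^{-1}\le4\Lambda$ on $[0,\tau]$, and the first term of~\eqref{eq:sumQ} is at most $8\kappa R\Lambda^{3/2}$. For the last term, \eqref{eq:Pt} and $\kappa R\ge1$ give
\[
\int_{1/2}^1|P_t|^2dt\ge\frac{1-e^{-\kappa R}}{2\kappa R}|P_1|^2\ge\frac{|P_1|^2}{4\kappa R}.
\]
Altogether,
\[
\sum_lQ(w_{(l)})\le8\kappa R\Lambda^{3/2}+\Gamma R^2-\frac{\kappa|P_1|^2}{8R}
=\frac\kappa{8R}\Big(\Theta(R)R^2-|P_1|^2\Big)<0 .
\]
So $Q(w_{(l)})<0$ for some $l$, and the corresponding $Y$ has $d^2\cA(Z)[Y,Y]=2Q(w_{(l)})<0$. \qed

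\subsection{Proof of Property~\ref{prop:tame}}

We use the \L{}ojasiewicz--Simon inequality~\cite{Simon} in the following form~\cite[Theorem 1]{FM}. Let $f$ be real analytic on an open subset of a Hilbert space, and let $x_*$ be a critical point at which $\nabla^2f$ is Fredholm. Then $|f-f(x_*)|^\theta\le C\|\nabla f\|$ near $x_*$, for some $C$ and $\theta\in(0,1)$. Near a noncritical point, the same inequality holds by continuity. The next lemma extends it to cover the square root.

\begin{lemma}\label{lem:polar}
Let $\mathcal X$ be a Hilbert space, and let $F$ be real analytic near $(E_*,X_*)\in\R^{Nd'}\times\mathcal X$. Assume that $\nabla^2_{XX}F(E_*,X_*)$ is Fredholm. For $j\in\{1,2\}$, the function $f(E,X)=|E|^j+F(E,X)$ satisfies $|f-f(E_*,X_*)|^\theta\le C\|\nabla f\|$ near $(E_*,X_*)$, for some $C$ and $\theta\in(0,1)$. If $j=1$, the points with $E=0$ are excluded.
\end{lemma}

\begin{proof}
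Adding finitely many variables preserves the Fredholm property. So only the case $j=1$, $E_*=0$ needs an argument. For $u$ in the unit sphere, set $\tilde f(\rho,u,X)=\rho+F(\rho u,X)$. In analytic charts of the sphere, $\tilde f$ is analytic near each point $(0,u,X_*)$, has a Fredholm Hessian there, and takes the value $f(0,X_*)$ there. It thus satisfies the inequality near each such point. The sphere is compact, so one pair $(C,\theta)$ works near all of them. For $0<\rho\le1$ we have $\tilde f(\rho,u,X)=f(\rho u,X)$ and $\|\nabla\tilde f\|\le\|\nabla f\|$, which concludes the proof.
\end{proof}

\paragraph{Condition (T1).}
The map $(v,z)\mapsto z-Ax^i-\int_0^{\cdot}v_t(z_t)\,dt$ is $C^2$ from $\cH\times C([0,1],\R^q)$ to $C([0,1],\R^q)$, because the integral is bilinear in $v$ and $k(\cdot,z)$. By Gr\"onwall's lemma, its derivative in $z$ has an inverse that is uniformly bounded for $v\in\cB$. The implicit function theorem gives (T1).

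\paragraph{Condition (T2).}
Let $\delta=\min_{i\ne j}|Ax^i-Ax^j|$. For $v\in\cB$, \eqref{eq:emb} and Gr\"onwall's lemma give
\[
|z^i_t-Ax^i|\le\bar R,\qquad
|z^i_t-z^j_t|\ge\delta e^{-\kappa\bar R}\ \ (i\ne j),\qquad
e^{-\kappa\bar R}|g^i_1|\le|g^i_t|\le e^{\kappa\bar R}|g^i_1| .
\]
So $Z_t$ stays in a compact set of configurations of distinct points, on which $\K\succeq\lambda\Id$ for some $\lambda>0$. By~\eqref{eq:grad}, $\|\nabla L\|^2\ge2\lambda\sigma^2e^{-2\kappa\bar R}L/N$. When $L>0$, the paths $z^i$ and $g^i/\sqrt L$ are uniformly bounded in $H^1$, so they lie in a compact subset of $C([0,1],\R^q)$. The vector $\nabla L/\sqrt L$ is a continuous function of these paths, and (T2) follows.

\paragraph{Condition (T3).}
Write $\Phi(v)=|\cE(v)|^j+h(\|v\|^2)$ with $j\in\{1,2\}$. As the penalty is active at $v_*$, the function $h$ is analytic with $h'>0$ near $\|v_*\|^2$. For Mat\'ern kernels $L$ need not be analytic in $v$, so we pass to trajectories.

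Let $Z$ be the trajectory of $v$, and set $v^\perp=v-S(Z)$. The field $v^\perp_t$ vanishes at the points $z^i_t$, so $\|v\|^2=\cA(Z)+\|v^\perp\|^2$. Therefore
\[
\Phi(v)=f(Z,\|v^\perp\|),\qquad f(Z,b)=|E(Z)|^j+h\big(\cA(Z)+b^2\big),
\]
where $E(Z)=(2N)^{-1/2}(Bz^i_1-y^i)_i$. The pair $(Z,\|v^\perp\|)\in H^1\times\R$ depends continuously on $v$.

We check that Lemma~\ref{lem:polar} applies to $f$. The map $E$ is affine and onto, so it can be used as a coordinate on the affine space of paths. The matrix $\K^{-1}$ extends holomorphically to a complex neighbourhood of the compact trajectory of $v_*$, so $\cA$ is analytic near that trajectory. The Hessian of $\cA$ is the coercive form $2\int\tr(\dot Y^\top\K^{-1}\dot Y')$, plus terms in which $Y$ or $Y'$ appears undifferentiated. Those terms are compact, because $H^1$ embeds compactly in $C^0$. Since $h'>0$, the Hessian of $h(\cA+b^2)$ is a coercive form plus a compact one, and so is its restriction to any closed subspace. Hence the lemma applies.

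It remains to show that $\|\nabla f(Z,\|v^\perp\|)\|\le C\|\nabla\Phi(v)\|$ near $v_*$. By~\eqref{eq:grad}, $\langle\nabla L(v),v^\perp\rangle=0$. So $\langle\nabla\Phi(v),v^\perp\rangle=2h'\|v^\perp\|^2$, and
\begin{equation}\label{eq:perp}
|\partial_bf|=2h'\|v^\perp\|\le\|\nabla\Phi(v)\| .
\end{equation}
Next, let $Y\in H^1$ with $Y_0=0$. Let $u_t$ be the field of least norm with $u_t(z^i_t)=\dot Y^i_t-Dv_t(z^i_t)Y^i_t$ for all $i$. Then $\|u\|\le C\|Y\|_{H^1}$, and $Y$ is the derivative of the trajectory in the direction $u$. With $P=\K^{-1}\dot Z$, direct computation gives
\[
\langle v,u\rangle=\int_0^1\sum_i\big\langle p^i,\dot Y^i-Dv_t(z^i)Y^i\big\rangle dt,
\qquad
d\cA(Z)[Y]=2\int_0^1\sum_i\big\langle p^i,\dot Y^i-D\bar v_t(z^i)Y^i\big\rangle dt,
\]
where $\bar v=S(Z)$. Subtracting, we find
\[
\partial_Zf[Y]=\langle\nabla\Phi(v),u\rangle+2h'\int_0^1\sum_i\big\langle p^i,Dv^\perp_t(z^i)Y^i\big\rangle dt .
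\]
The path $P$ is uniformly bounded in $L^2$. By~\eqref{eq:emb} and~\eqref{eq:perp}, the right-hand side is at most $C\|\nabla\Phi(v)\|\,\|Y\|_{H^1}$ in absolute value. This proves (T3). \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\paragraph{Step 1: uniform bounds.}
Since $|\varphi|=1$, we have $\sqrt{L(v)}\le\sqrt{L(0)}+\|B\|_2\|v\|$. The radius $\bar R$ of Theorem~\ref{thm:general} can therefore be fixed independently of $r$ and $J$.

Let $\hat k(z,z')=\langle\varphi(z),\varphi(z')\rangle$, with kernel matrix $\hat\K$. By the strong law of large numbers in separable Banach spaces, almost surely $\hat k\to k$ in $C^2$ on compact sets, and $\frac1r\sum_j\omega_j\omega_j^\top\to\kappa^2\Id$. Fix such a sequence of frequencies. With $\delta$ as above, let
\[
\mathcal C=\big\{Z:\ |z^i-Ax^i|\le\bar R,\ \ |z^i-z^j|\ge\delta e^{-4\kappa\bar R}\ \text{for }i\ne j\big\}.
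\]
For large $r$, the map $\varphi$ is $2\kappa$-Lipschitz and $\hat\K\succeq\lambda\Id$ on the compact set $\mathcal C$, with $\lambda>0$ independent of $r$.

Let $v\in\cB$. The $l$-th residual has Lipschitz constant at most $\beta_l=2\kappa|W_l|/J\le2\kappa\bar R/\sqrt J$. For large $J$ we have $\beta_l\le1/2$, so $1-\beta_l\ge e^{-2\beta_l}$. Also $\sum_l\beta_l\le2\kappa\bar R$. Hence all the configurations $Z_l$ lie in $\mathcal C$. The gradient is
\[
(\nabla L)_l=\sum_ig^i_{l+1}\varphi(z^i_l)^\top,\qquad
g^i_l=\big(\Id+\tfrac1JW_lD\varphi(z^i_l)\big)^\top g^i_{l+1},\qquad
g^i_J=\tfrac1NB^\top(Bz^i_J-y^i).
\]
For the same reason, $|g^i_l|$ varies with $l$ by a factor of at most $e^{4\kappa\bar R}$.

\paragraph{Step 2: tameness.}
Fix large $r$ and $J$. The parameter space is finite-dimensional and $\cE$ is analytic, which gives (T1) and the compactness in (T2). The last layer alone gives $\|\nabla L\|^2\ge2\lambda\sigma^2L/(NJ)$. It also shows that $\cE$ is a submersion on $\cB$, because $\hat\K(Z_{J-1})$ is invertible and $B$ is onto. So $\cE$ is part of a local analytic coordinate system, and Lemma~\ref{lem:polar} gives (T3).

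In finite dimension, negligible sets are Lebesgue-null. By Theorem~\ref{thm:general}, it suffices to prove that for large $r$ and $J$, every critical point of $\Phi$ in $\cB\cap\{L>0\}$ is a strict saddle.

\paragraph{Step 3: passing to the limit.}
Suppose that this fails along a sequence with $r,J\to\infty$. We mark the corresponding critical points, and the quantities attached to them, with a hat. As in the proof of Property~\ref{prop:PL}, $\hat\gamma=\gamma(\hat v)>0$, so $\hat R=\|\hat v\|>R_*$. Put $\hat p^i_l=-\hat g^i_l/\hat\gamma$. Then $\hat W_l=\sum_i\hat p^i_{l+1}\varphi(\hat z^i_l)^\top$. With $\hat H=\frac12\tr(P^\top\hat\K(Z)P)$, the forward and backward recursions become
\begin{equation}\label{eq:euler}
J(\hat Z_{l+1}-\hat Z_l)=\partial_P\hat H(\hat Z_l,\hat P_{l+1}),\qquad
J(\hat P_{l+1}-\hat P_l)=-\partial_Z\hat H(\hat Z_l,\hat P_{l+1}).
\end{equation}
Moreover $\hat R^2=\frac2J\sum_l\hat H(\hat Z_l,\hat P_{l+1})\ge\lambda\min_l|\hat P_l|^2$. By Step 1, the momenta are therefore uniformly bounded, and the piecewise affine interpolants of $(\hat Z,\hat P)$ are uniformly Lipschitz.

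Along a subsequence, $\hat R\to R\ge R_*$ and the interpolants converge uniformly to some $(Z,P)$. By~\eqref{eq:euler}, the difference quotients also converge uniformly. So $(Z,P)$ is a geodesic for $k$, of length $R$, with final momenta in the range of $B^\top$.

The estimate~\eqref{eq:P1} holds for $\hat P_J$, with $\hat\gamma=2\sqrt{L(\hat v)}\,\psi'(\hat R)/\hat R$. It reads $\sigma^2\hat R^2\le2N\psi'(\hat R)^2|\hat P_J|^2$. In the limit,
\[
0<\sigma^2R^2\le2N\psi'(R)^2|P_1|^2<N\,m(R)\,|P_1|^2 .
\]
By~\eqref{eq:m}, this means $|P_1|^2>\Theta(R)R^2$. Proposition~\ref{prop:geo} thus provides a piecewise affine $Y$ with $Y_0=0$, $BY^i_1=0$ and $d^2\cA(Z)[Y,Y]<0$.

\paragraph{Step 4: returning to the finite network.}
Consider a discrete path $(Z_l)$ near $(\hat Z_l)$ with the same starting point, and set $U_l=J(Z_{l+1}-Z_l)$. This path is produced by the weights $W_l=\sum_i(\hat\K(Z_l)^{-1}U_l)^i\varphi(z^i_l)^\top$, whose squared norm is
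\[
\hat\cA(Z)=\frac1J\sum_l\tr\big(U_l^\top\hat\K(Z_l)^{-1}U_l\big).
\]
Put $\hat Y_l=Y_{l/J}$. The paths $\hat Z+\eps\hat Y$ define a smooth curve of parameters through $\hat v$, along which $L$ is constant. The difference quotients of $\hat Y$ are bounded and converge to $\dot Y$ almost everywhere. Since $\hat k\to k$ in $C^2$, dominated convergence gives
\[
d^2\hat\cA(\hat Z)[\hat Y,\hat Y]\longrightarrow d^2\cA(Z)[Y,Y]<0 .
\]
Criticality of $\hat v$ gives $d\hat\cA(\hat Z)[\hat Y]=0$. The second derivative of $\Phi$ along the curve is therefore $\frac{\psi'(\hat R)}{2\hat R}\,d^2\hat\cA(\hat Z)[\hat Y,\hat Y]$, which is negative far enough along the subsequence. So $\hat v$ is a strict saddle, a contradiction. \qed

\end{document}
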